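# The Exact Nash Welfare Guarantee of the Leximin Solution with Identical Additive Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider fair division of indivisible goods among agents with identical additive utilities. In this domain, Aleksandrov and Walsh observed that the leximin solution approximates the maximal Nash welfare (as a geometric mean) within a factor of 1.061, and proposed to look for a better factor. We determine how far the factor can be improved. Over all numbers of agents, the worst case is exactly $(18-12\sqrt2)^{1/3}=1.00971\ldots$. The lower bound needs only three agents and six goods, and it applies to every allocation that maximizes the egalitarian welfare. The matching upper bound holds for any number of agents and goods.

## 1 Introduction

The leximin solution and the maximum Nash welfare (MNW) solution are two standard rules for dividing indivisible goods. The former gives absolute priority to the poorest agent. The latter lets this agent lose a little if the others gain enough. With identical additive utilities, both rules try to split a fixed total evenly. We ask how much Nash welfare the absolute priority can cost.

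Aleksandrov and Walsh [1, Section 9.2] gave a first answer by combining two facts. With identical utilities for pure goods, the leximin solution is envy-free up to any good (EFX) [11]. Also, each EFX allocation is a 1.061-approximation of the maximal Nash welfare [3]. They left open whether the leximin solution has a better factor. To our knowledge, no better factor has appeared since.

Comparing two bundles at a time does not settle this question. Consider three bundles whose items have utilities $\{2\}$, $\{1,1,1\}$ and $\{2,2\}$. No two of them can be made more equal. Nevertheless, this allocation loses a factor of $(9/8)^{1/3}>1.04$. Our analysis therefore uses exchanges among several agents.

## 2 Our results

Let $\rho=(18-12\sqrt2)^{1/3}$. Both results concern goods and identical additive utilities.

- *Lower bound*: With $n\ge3$ agents, there are problems in which every allocation maximizing the egalitarian welfare loses a factor arbitrarily close to $\rho^{3\lfloor n/3\rfloor/n}$ (Theorem 1).
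- *Upper bound*: With any number of agents, every leximin allocation loses a factor of at most $\rho$ (Theorem 2).

The bounds coincide whenever $3$ divides $n$, and also as $n\to\infty$. Thus, the guarantee improves from about 6.1% to about 0.97%, and no further.

## 3 Related work

One line of research approximates the Nash welfare with identical utilities. Barman et al. [3] proved the factor 1.061 for EFX allocations, and showed that it is almost tight for this class. Their greedy algorithm, which [1] extends to mixed manna, loses $\sqrt{36/35}>\rho$ on Graham's example $3,3,2,2,2$ [7]. Hence, the leximin solution has a strictly better guarantee than this algorithm. Approximation schemes are known [8, 10], and Yang et al. [12] recently bounded the loss of EF1 allocations with small items. These works do not analyse the leximin solution.

Another line compares welfare objectives. With non-identical utilities, Bei et al. [4] studied the utilitarian cost of the leximin solution, and Celine et al. [5] studied the egalitarian cost of the MNW solution. In scheduling, Alon et al. [2] separated two load-balancing objectives using six jobs on three machines. Our lower-bound example has the same shape as theirs.

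Our upper bound is a weighting argument. This technique comes from bin packing [9], and has also been used for machine covering [6]. Our proofs do not depend on the cited results.

## 4 Model

There are $n$ agents and a finite set of goods. All agents have the same additive utility. We discard items of zero utility. We suppose that at least $n$ items remain, as otherwise each allocation has Nash welfare zero.

In formulas, an item or a set of items stands for its utility. We write $X+g$ and $X-g$ for adding and removing an item. A *pair*, *triple* or *quadruple* is a bundle with exactly two, three or four items. We list items in non-increasing order of utility.

For an allocation $C$, we let $\mathrm{NW}(C)=\prod_i C_i$, $W(C)=\ln \mathrm{NW}(C)$ and $\mathrm{EW}(C)=\min_i C_i$. An allocation is *MNW* if it maximizes NW, and *MEW* if it maximizes EW. It is *leximin* if its non-decreasingly sorted utility vector is lexicographically maximal. In particular, no bundles of a leximin allocation can be regrouped so that all new bundles beat the poorest old one.

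## 5 Lower bound

We begin with a problem in which protecting the poorest agent from a tiny loss forces an uneven allocation.

**Example 1.** Let $b=2-\sqrt2$, $c=\sqrt2-1$ and $0<\varepsilon<c$. We note that $b+c=1$. There are three agents and six goods, with utilities $1-\varepsilon,b,b,c,c,c$.

| allocation | agent 1 | agent 2 | agent 3 | NW as $\varepsilon\to0$ |
|---|---|---|---|---|
| $A$ | $1-\varepsilon,\ c$ | $b,\ c$ | $b,\ c$ | $1+c$ |
| $B$ | $1-\varepsilon$ | $b,\ b$ | $c,\ c,\ c$ | $6bc$ |

The ratio of the two Nash welfares tends to $6bc/(1+c)=18-12\sqrt2$. ⋄

**Theorem 1.** *For each $n\ge3$ and each $\rho'<\rho^{3\lfloor n/3\rfloor/n}$, there is a problem with identical additive utilities and an allocation $B$ such that $\sqrt[n]{\mathrm{NW}(B)}>\rho'\sqrt[n]{\mathrm{NW}(A)}$ for every MEW allocation $A$.*

*Proof.* Take $j=\lfloor n/3\rfloor$ copies of Example 1, and add $n-3j$ goods of utility 1. Suppose that each agent gets at least 1. At least $3j$ agents get no added good, and each of them needs two of the other $6j$ goods. Hence, exactly $3j$ agents get exactly two such goods each. As $2c<1$, each of them gets exactly one $c$. So each MEW allocation consists of $j$ copies of the allocation $A$ above and $n-3j$ singletons. Compare it with $j$ copies of $B$ and the same singletons, and let $\varepsilon\to0$. ⋄

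## 6 Upper bound: a smallest counterexample

We next show that no problem is worse than Example 1.

**Theorem 2.** *With goods and identical additive utilities, each leximin allocation $A$ and each allocation $B$ satisfy $\sqrt[n]{\mathrm{NW}(B)}\le\rho\sqrt[n]{\mathrm{NW}(A)}$.*

The proof occupies Sections 6–8. We put $\gamma=\ln\rho=0.0096707\ldots$ and fix a counterexample with the fewest agents. We let $B$ be MNW, and scale the utilities so that $\mathrm{EW}(A)=1$. We write $P$ for a poorest bundle of $A$, and $\beta=\mathrm{EW}(B)\le1$.

We have $W(B)-W(A)>n\gamma$. Removing a bundle $X$ from $A$ leaves a leximin allocation. By minimality, each allocation $C$ of the items outside $X$ to $n-1$ agents therefore satisfies
$$W(B)>W(C)+\ln X+\gamma.\tag{1}$$

### 6.1 Certificates

Let $\varphi_t(x)=x/t-1-\ln(x/t)$. This function is convex, and has its minimum $0$ at $x=t$. Define $\sigma>1$ by $\varphi_\sigma(1)=\gamma$, and write $\varphi=\varphi_\sigma$. Define $d>0$ by $\varphi(1+d)=\gamma$. Then
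$$\sigma=1.153007\ldots,\qquad d=0.320878\ldots,\qquad \varphi(x)=\gamma+\frac{x-1}{\sigma}-\ln x.$$
We also write $\varphi^+(x)=\varphi(\max\{x,\sigma\})$ and $\varphi^-(x)=\varphi(\min\{x,\sigma\})$. The numerical steps below are direct evaluations of such functions. The following rounded values are used most often.

| $x$ | 1.005 | 1.02 | 1.07 | 1.11 | 1.14 | 1.188 | 1.228 | 1.234 |
|---|---|---|---|---|---|---|---|---|
| $10^3\varphi(x)$ | 9.020 | 7.214 | 2.723 | 0.713 | 0.064 | 0.451 | 2.028 | 2.357 |

| $x$ | 1.26 | 1.28 | 1.299 | 1.307 | 1.315 | 4/3 | 1.34 | 1.388 |
|---|---|---|---|---|---|---|---|---|
| $10^3\varphi(x)$ | 4.056 | 5.654 | 7.398 | 8.197 | 9.033 | 11.088 | 11.882 | 18.318 |

The function $\varphi(1+d-\eta)-\varphi(1+\eta)$ is concave on $[0,d/2]$ and vanishes at both ends. Hence,
$$\varphi(1+\eta)\le\varphi(1+d-\eta)\quad\text{for }0\le\eta\le\sigma-1.\tag{2}$$
For such $\eta$, convexity and (2) further give
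$$\varphi(y)-\varphi(x)\le\gamma-\varphi(1+\eta)\quad\text{if }1\le y\le1+d\text{ and }|x-y|\le\eta.\tag{3}$$

Suppose that we assign a real *discount* $\delta(g)$ to each item, and fix a real $k$. Let
$$\mathrm{net}(X)=\sum_{g\in X}\delta(g)-k,\qquad \mathrm{loss}(X)=\varphi(X)-\mathrm{net}(X).$$
We call $(\delta,k)$ a *certificate* if $\mathrm{net}(S)\le\varphi(S)$ for each bundle $S$ of $B$, and the losses of the bundles of $A$ sum to at most $n\gamma$. A certificate gives the contradiction
$$W(B)-W(A)=\sum_i\varphi(A_i)-\sum_i\varphi(B_i)\le\sum_i\mathrm{loss}(A_i)\le n\gamma.$$
So it suffices to construct one.

### 6.2 Exchanges

We say that $R$ *dominates* $X$ if there are splits $R=R_1\cup R_2$ and $X=X_1\cup X_2$ with $X_1<R_1$ and $X_2<R_2$. Parts may be empty.

**Lemma 1.** *Let $C\in\{A,B\}$ and $\beta_C=\mathrm{EW}(C)$.*

*(a) No $j$ bundles of $A$ can be regrouped into $j$ bundles, each worth more than 1, with an item to spare.*

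*(b) Let $R$ and $X$ be bundles of $C$. Obtain $X'$ from $X$ by deleting any number of items, each worth less than $R-\beta_C$. Then $R$ does not dominate $X'$.*

*(c) Each item $g$ of a bundle $X$ of $C$ satisfies $X-g\le\beta_C$ and $g\le1$.*

*Proof.* For (a), give the spare item to $P$, or to any new bundle if $P$ is among the $j$ bundles. This improves $A$.

For (b), first let $X<R$, and suppose that $R$ dominates $X'$. Both $X_1\cup R_2$ and $X_2\cup R_1$ are worth less than $R$. Put deleted items back into these two sets for as long as both stay below $R$. If all items return, then we have made two bundles more equal, a contradiction.

Otherwise, let $s$ be the smallest remaining item. Both sets are worth at least $R-s>\beta_C$. As $R+X<2R$, only $s$ remains. Also, $X\ge R-s>\beta_C$. Give $s$ to a poorest bundle. The three new utilities lie strictly between $\beta_C$ and $R$, and have the same sum as $\beta_C,X,R$. This improves both the leximin order and the product, a contradiction.

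Comparing a bundle with a poorest one now gives the first part of (c). If $X\ge R$, this shows that no item can be deleted, so (b) is trivial. Finally, an item above 1 would be a singleton in both $A$ and $B$, contrary to (1). ⋄

An item is *big* if it is worth more than $1/2$. A bundle of $A$ is *rich* if it is worth more than $1+d$. Minimality has two more consequences.

**Lemma 2.** *(a) Each item of $P$ is worth less than $0.991$.*

*(b) If $A$ has a rich pair $Q$ of big items, then some bundle of $A$ has three items, each worth at least $Q-1$.*

*Proof.* **Part (a).** Let $p=1-\eta\in P$ with $\eta\le0.009$, and let $S$ be the bundle of $B$ containing $p$. Remove $S$ from $B$. Deleting the other items of $P$ from the remaining bundles lowers $W$ by at most $\ln\frac{\beta}{\beta-\eta}$.

Each bundle of $B$ is a singleton or is worth at most $2\beta$, and the total is at least $n$. So $\beta\ge1/2$. If $S=\{p\}$, we have obtained an allocation $C$ of the items outside $P$ with $W(B)-W(C)\le\ln\frac{1-\eta}{1-2\eta}$.

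Otherwise, $\beta\ge p$. If $S\setminus P$ is non-empty, some remaining bundle is worth at most 1, because $A$ is MEW. Adding $S\setminus P$ to it raises $W$ by at least $\ln S$. If $S\setminus P$ is empty, then $\ln S\le0$. Either way, we get the same bound. As $\ln(0.991/0.982)<\gamma$, this contradicts (1).

**Part (b).** Let $Y=\{y,z\}$ be a pair of big items in $C\in\{A,B\}$. Give weight 2 to the items worth at least $y$, and weight 1 to the other items worth at least $z$. There are two alternatives.

1. Some bundle of $C$ has weight at most 1. Then $Y$ dominates any two of its items. By Lemma 1(b), this bundle has three items worth at least $Y-\beta_C$. By Lemma 1(c), $Y\le3/2$.
2. Each bundle of $C$ has weight at least 2, and the total weight exceeds $2n$. The other allocation then has a bundle of weight at least 3. By Lemma 1(c), it is a pair $\{y',z'\}$ with $y'\ge y$ and $z'\ge z$.

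We may take $Q=\{a,c\}$ to be the most valuable pair of big items in $A$. Suppose that alternative 2 holds for $Q$, giving a pair $\{a',c'\}$ in $B$. By the choice of $Q$, alternative 1 holds for each pair of big items in $B$ worth more than $Q$.

Let $Y_a$ and $Y_c$ be the bundles of $B$ containing $a$ and $c$. They are distinct by Lemma 1(c) and (1). Suppose that both are worth less than $Q$. Swapping $a$ with $a'$, and then $c$ with $c'$, creates $Q$ without lowering NW, contrary to (1).

So at least one of them is worth at least $Q$. Replacing them by $Q$ and a bundle of their other items divides NW by
$$1+\frac{(Y_a-Q)(Y_c-Q)}{Q\,(Y_a+Y_c-Q)}.$$
By (1), this exceeds $\rho$, so both are worth more than $Q$. Both are worth at most $3/2$, by alternative 1 or Lemma 1(c). As $1+\frac{0.11\cdot0.18}{1.32\cdot1.61}<\rho$, we get $Y_a>Q+0.11>1.43$.

By Lemma 1(c), $Y_a$ is a pair $\{x_1,x_2\}$, and $x_2>0.61$. By alternative 1, $B$ has a triple $Z=\{y,y',y''\}$ with $y''>0.43$. Put $w=1-y-y'\in[0,0.14)$. Form $\{x_1,y'\}$ and $\{x_2,y\}$, and give $y''$ to a poorest bundle. This multiplies NW by
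$$\Big(1+\frac{(x_1-y)(x_2-y')}{(x_1+x_2)(1-w)}\Big)\Big(1-\frac{y''(\beta-y-y')}{Z\beta}\Big).$$

The second factor is at least $1-w/3$. The first increases in $x_1$ and $x_2$, so we may assume that $x_1+x_2=1.43$ and $x_1\ge x_2\ge0.61$. Then $x_1-y$ and $x_2-y'$ sum to $0.43+w$, and each is at least $0.11+w/2$. Their product is at least $(0.11+w/2)(0.32+w/2)$, which exceeds $1.43w/3$ on $[0,0.14]$. So the first factor exceeds $1/(1-w/3)$. This contradicts the optimality of $B$. ⋄

### 6.3 Rich bundles

If no bundle is rich, then $\delta=0$ and $k=0$ is a certificate. So we suppose that rich bundles exist.

An item is a *unit* if it is worth at least $d$, and is *small* otherwise. The *core* $X^\circ$ of a bundle is its set of units. By Lemma 1, a bundle has at most four units, and a rich bundle has no small items. A bundle with a small item has $X<1+d$ and $X^\circ\le1$. Moreover, no rich bundle dominates a core of $A$.

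We give a rich pair $\{y,z\}$ the *score* $\min\{z,y/2\}$. The score of a rich triple is its middle item. We let $q\le1/2$ be the largest score, or $q=0$ if there is no rich pair or triple.

## 7 Upper bound: bundles made of thirds

We first treat the problems in which all items of rich bundles are close to multiples of $1/3$.

**Lemma 3.** *Suppose that $q\le0.34$, and that some rich bundle is not a pair with an item worth at most $0.34$. Then a certificate exists.*

*Proof.* Each rich bundle is of one of four kinds:

- a pair with one item above $0.98$ and the other at most $0.34$;
- an *even* pair, with both items in $(0.64,0.68]$;
- a triple with one item above $0.64$ and the others at most $0.34$;
- a quadruple.

By assumption, some rich bundle splits into two parts above $0.64$. Hence, each core of $A$ has three units or an item above $0.64$.

Let $h$ be the largest utility of a rich bundle. If $h>1.34$, then this bundle is an even pair with both items above $0.66$. Lemma 2(b) gives a bundle with three items above $0.34$, contrary to Lemma 1(a). So $h\le1.34$, and $\varepsilon:=\varphi(h)-\gamma<0.00222$.

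Put $t=1.307$ if $h\le4/3$, and $t=1.299$ otherwise. Then $\varphi\le\gamma-\varepsilon$ on $[1.02,t]$. We call a bundle of $A$ *high* if it is worth more than $t$.

*Case 1: some rich bundle is not an even pair, or $h\le4/3$ and some high bundle has at least four items.* Let $v=0.32$ in the former situation, and $v=0.307$ otherwise. By Lemma 1(b), the items worth at least $v$ in any bundle of $A$ total more than $0.98$. So $\sum_{g\in X}\lfloor g/v\rfloor$ is at least 3 for each bundle $X$ of $A$, and at least 4 for each rich one.

Take $\delta(g)=\varepsilon\lfloor g/v\rfloor$ and $k=3\varepsilon$. All losses are at most $\gamma$. The condition for $B$ holds because $\varphi(jv)\ge(j-3)\varepsilon$ for $j\ge4$.

From now on, Case 1 fails. Let $Q=\{a,c\}$ be an even pair worth $h$, so that $0.66<a\le0.68$. No high bundle has four or more items, even if $h>4/3$. Indeed, at most two of its items would exceed $1/3$, and these would be below $0.41$, contrary to Lemma 1(b). By Lemma 1(a) with $Q$, we also have:

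($\star$) No bundle of $A$ with three or more items has a largest item of at least $0.36$ and a second item above $0.34$.

*Case 2: each bundle of $A$ worth less than $1.02$ has an item of at least $0.617$.* Each high bundle has such an item too, by ($\star$). Give these items discount $\varepsilon$, give all others discount 0, and let $k=\varepsilon$. All losses are at most $\gamma$. The condition for $B$ holds because $\varphi(0.617j)\ge(j-1)\varepsilon$ for $j\ge2$.

*Case 3: some bundle $X<1.02$ of $A$ has no such item.* Its core is $\{y,y',y''\}$. By Lemma 1(b) with $Q$, we have $y'+y''\ge a$ and $y''\ge h-1$. In particular, $y<0.36$. Define
$$\nu(g)=\begin{cases}0&g\le0.02,\\1&g\in(0.02,0.36]\cup[0.617,0.71],\\2&\text{otherwise.}\end{cases}$$
Extend $\nu$ additively, and take $\delta=-\varepsilon\nu$ and $k=-3\varepsilon$.

Consider a bundle $S$ of $B$ with $\nu(S)\le2$. If it is a singleton or has an item of at most $0.02$, then $S\le1.02$ and $\varphi(S)\ge3\varepsilon$. Otherwise, it is a pair with $\nu(S)=2$, worth at most $1.07$ or at least $1.234$. Then $\varphi(S)\ge\varepsilon$. So the condition for $B$ holds.

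Rich bundles have $\nu=2$. A high bundle $Y$ does not dominate $X^\circ$, and $y'+y''<0.68$. So each item of $Y$ is below $0.36$ or above $0.619$. As $Y$ is a pair or a triple with all items above $0.299$, we get $\nu(Y)\le3$.

By convexity, $\varphi(h-0.32)+\varphi(h)\le2\gamma$. It thus remains to show that each non-high bundle $Y$ of $A$ has either $\nu(Y)\le3$, or $\nu(Y)=4$ and $Y\ge h-0.32$. We note that a bundle whose core exceeds $0.98$ has at most one small item above $0.02$.

- *Four units.* Each is below $0.36$, so $\nu(Y)=4$ and $Y>1.28$.
- *Three units.* By ($\star$), at most one exceeds $0.36$. If one does, then non-domination by $Q$ gives $Y^\circ>1.02$, and so $\nu(Y)\le4$. Otherwise, $Y^\circ\ge a+h-1>0.98$, as for $X$. Then $\nu(Y)\le4$, and equality needs $Y>h-0.32$.
- *Two units.* Without small items, $\nu(Y)=4$ needs $Y>0.71+0.36$. With small items, the smaller unit is below $0.36$, and the larger lies in $[a,0.68]$. So $Y^\circ>0.98$ and $\nu(Y)\le3$.
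- *One unit $p\ge a$.* Suppose that $\nu(Y)\ge4$. The sets $\{a,y''\}$, $\{c,y\}$ and $\{p,y'\}$ are each worth at least $h-0.34$. The last exceeds $1.03$ if $\nu(p)=2$. Using $4-\nu(p)$ small items of $Y$, we lift all three above $h-0.32>1$. Lemma 1(a) gives $\nu(Y)=4$, and leximin optimality gives $Y\ge h-0.32$. ⋄

## 8 Upper bound: the remaining problems

We may now suppose that $q>0.34$, or that each rich bundle is a pair with an item of at most $0.34$. In particular, $q\ge d$.

Fix a rich bundle $R$ of score $q$. Let $r\ge q$ be its second item, and put
$$H=R-r,\qquad \mu=\min\{2q,\,1+d-q\}.$$
Then $H\ge\mu$. Let $m$ be the largest value of $X-g$ over rich bundles $X$ and items $g\in X$. Non-domination gives, for each bundle $X$ of $A$,
$$X^\circ\ge m\ge2q,\qquad X^\circ-g\ge H\ \text{ for each unit }g\in X\text{ with }g<q.\tag{4}$$

### 8.1 The discounts

Let $\tau=\min\{\max\{3q,\sigma\},1.31\}$. The tangent to $\varphi$ at $\tau$ is $T=\varphi-\varphi_\tau$, and its slope is $\theta=1/\sigma-1/\tau<0.104$. Put $\kappa=T(3q)$. If $q\le\sigma/3$, then $T=0$; otherwise, $\kappa>0$. We always have $T\le\varphi^+$ and $T(q+0.71)\le0$. Define
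$$f(g)=\max\{0,\;T(2q+\min\{g,q\})\},$$
$$\Delta(g)=\begin{cases}\varphi^-(2-g)&q\le0.42,\\ \min\{\varphi^-(2-g),\;\theta\max\{g-2q,0\}\}&q>0.42,\end{cases}$$
and $D(g)=\min\{\Delta(g),\varphi^-(2-m)\}$. We take $k=2\kappa$, and give each unit $g$ the discount
$$\delta(g)=f(g)+f(g-q)+D(g).$$
A small item gets discount $\varphi(Y)-\gamma\le0$ if it is the only small item of its bundle $Y$ in $A$. Otherwise, it gets 0.

We note that $\delta(g)=f(g)$ for units $g\le0.71$. Also, $\delta(g)\ge\kappa$ for $g\ge q$, and $\delta(g)\ge2\kappa$ for $g\ge2q$.

These discounts are almost a certificate. We first collect the inequalities that we need. Let $L$ be the tangent to $\varphi$ at $4-2\sqrt2$. Its slope is $\omega=0.01374\ldots$, and $L(1.16)<0$.

**Lemma 4.** *(a) If $\kappa>0$, then $\varphi_\tau(x)\le\gamma$ for $\mu+d\le x\le3q$. If $q>0.42$, this holds up to $x=1+q$.*

*(b) If $\kappa>0$, then $\varphi_\tau(x)+\theta(\frac12-q)\le\gamma$ for $\max\{\mu+d,\,2\mu-\frac12\}\le x\le2q+\frac12$.*

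*(c) If $\kappa>0$ and $0.88\le a\le1$, then $\varphi_\tau(x)+\theta(a-2q)\le\gamma+\varphi(2-a)$ for $\mu+d\le x\le\tau$.*

*(d) Let $2q\le a\le1$ and $a+q>1+d$. Then $\varphi(a+q)-\kappa-\Delta(a)\le\gamma$, unless $0.40<q<0.42$ and $a>0.991$. In that case, the left side is at most $\gamma+\min\{0.00021,\,L(2a-2q)\}$.*

*Proof.* **Part (a).** In both ranges, $1/\sigma\le x/\tau\le1.5/1.31<(1+d)/\sigma$.

**Part (b).** By convexity, only the two ends of the range matter. Let $\tau=3q$. Then $\theta(\frac12-q)\le(\sqrt{1.5/\sigma}-1)^2/3<0.0066$. At the lower end, $1.14/1.23\le x/\tau\le1$, so $\varphi_\tau(x)<0.0029$. The same bound holds at the upper end if $q\ge0.41$, as then $x/\tau\le1.32/1.23$. If $q<0.41$, the left side at the upper end is $\varphi(2q+\frac12)-\kappa\le\gamma$.

For $\tau=1.31$, the left side at $x=2\mu-\frac12$ and at $x=2q+\frac12$ is convex in $q$. The point $q=1.31/3$ is covered above. At $q=\frac12$, the two values are below $0.0091$ and $0.00961$.

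**Part (c).** As $\varphi(2-a)\ge(a-2+\sigma)^2/(2\sigma^2)$, we get
$$\theta(a-2q)-\varphi(2-a)\le\Lambda:=\theta(2-\sigma-2q)+\theta^2\sigma^2/2.$$
Let $\tau=3q$. Then $\tau\ge\sigma+\theta\sigma^2+\theta^2\sigma^3$, and so $\Lambda\le\theta(0.0784-0.22\theta-\theta^2)<0.0047$. Also, $x/\tau\ge0.9116$, so $\varphi_\tau(x)<0.0042$. For $\tau=1.31$, the function $\varphi_\tau(\mu+d)+\Lambda$ is convex in $q$, and is below $0.001$ at $q=\frac12$.

**Part (d).** If $q>0.42$ and $\Delta(a)=\theta(a-2q)$, the left side is $\varphi_\tau(a+q)$, and (a) applies. Otherwise, $\Delta(a)=\varphi(2-a)$, because $a>0.88$. If $q<\sigma/3$, we may raise $q$ to $\sigma/3$. The left side is then $\gamma+M(a,q)+\varphi_\tau(3q)$, where
$$M(a,q)=\frac{2a-2q-1}{\sigma}+\ln\frac{3q(2-a)}{a+q}-2\gamma.$$
The Hessian of $M$ is negative semidefinite when $(2-a)^2+q^2\le(a+q)^2$. This holds on the convex region $0.88\le a\le1$, $q\le\frac12$, $a+q\ge1.32$. So $M$ lies below its tangent planes at the following points $(1,q_0)$.

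| $q_0$ | $M$ | $\partial M/\partial a$ | $\partial M/\partial q$ |
|---|---|---|---|
| $0.40$ | $-0.000033$ | $0.0203$ | $0.0511$ |
| $0.409$ | $0.000199$ | $0.0249$ | $0.0007$ |
| $\sqrt2-1$ | $\varphi(4-2\sqrt2)$ | $2\omega$ | $-2\omega$ |
| $1.31/3$ | $-0.00178$ | $0.0385$ | $-0.1406$ |

The first plane settles $q\le0.40$. The second gives $M\le0.00021-0.024(1-a)$ for $0.40\le q\le0.42$. The third row is exact, and gives $M\le L(2a-2q)$. This also settles $0.42\le q\le1.31/3$.

For larger $q$, the fourth plane bounds $M+\varphi_\tau(3q)$ by $-0.0017-0.14(q-1.31/3)+\varphi_\tau(3q)$. This is convex in $q$, and negative at both $1.31/3$ and $\frac12$. ⋄

We next verify the condition for $B$.

**Lemma 5.** *Each bundle $S$ of $B$ has $\mathrm{net}(S)\le\varphi(S)$. If $S$ has at least two units, this remains true with $\Delta$ in place of $D$.*

*Proof.* A bundle without units has $\mathrm{net}(S)\le0$.

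*Case 1: one unit $g$.* The net discount is at most $D(g)$ plus the discounts of the small items. We may suppose that $D(g)>0$. Then $D(g)\le\varphi(1+\eta)$, where $\eta=1-\min\{g,m\}<\sigma-1$.

If $S=\{g\}$, or $S$ has a small item of at most $\eta$, then $S\le1+\eta$ and we are done. Otherwise, take a small item $s>\eta$ of $S$. By (4) and Lemma 1(c), it is the only small item of its bundle $Y$ in $A$. Both $Y$ and $S$ lie in $[1+s-\eta,1+s]$, so (3) applies.

*Case 2: two units $g\ge g'$.* Put $U(g)=f(g-q)+\Delta(g)$. We prove that
$$f(g')-\kappa+U(g)+U(g')\le\varphi^+(g+g').$$
First let $g'\le q$, so that $U(g')=0$. If $g\le2q$, the left side is at most $\max\{0,T(g+g')\}$. If $g>2q$, it equals $f(g')+\Delta(g)$. For $f(g')=0$, we use (2). Otherwise, $f(g')=T(2q+g')$, and we are done whenever $\Delta(g)\le\theta(g-2q)$.

This leaves $q\le0.42$ and $2-\sigma\le g\le1$. Here, the slack
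$$\varphi(g+g')-\varphi(2-g)-T(2q+g')\tag{5}$$
is concave in $g$, and non-negative at $g=2-\sigma$. At $g=1$, it increases in $g'\ge d$, since $\varphi'(1+d)>0.11>\theta$. At $g=1$ and $g'=d$, it equals $-T(2q+d)\ge0$. So (5) is non-negative.

Now let $g'>q$. The case just proved gives $U(g)\le\varphi^+(g+q)$, and likewise for $g'$. By convexity and $2q<\sigma$, we have $\varphi^+(g+q)+\varphi^+(g'+q)\le\varphi^+(g+g')$.

*Case 3: three or four units.* Each is at most $1-d$, so its discount is $f(g)$. With three units, $\mathrm{net}(S)\le\max\{0,T(S)\}$. With four, any two of them total at most $1-d$. As $T(q+0.71)\le0$, their discounts total at most $\kappa$. So $\mathrm{net}(S)\le0$. ⋄

Only a few kinds of bundles of $A$ can have a large loss.

**Lemma 6.** *A bundle $V$ of $A$ with $\mathrm{loss}(V)>\gamma$ has no small items. It is rich, or else $\kappa>0$. Moreover, it is of one of the following kinds:*

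1. *a rich pair with an item above $0.991$ and the other at most $q$, where $0.40<q<0.42$;*
2. *a rich pair of big items, the smaller of which we call $x$;*
3. *a triple with a big item $x$ and a middle item of at most $q$;*
4. *a quadruple.*

*For kinds 2 and 3, we have $\mu+d\le V\le x+2q$ and $\mathrm{loss}(V)\le\varphi_\tau(V)+\theta(x-q)$.*

*Proof.* A non-rich bundle has loss at most $\gamma$ if its core has a non-negative net discount. This holds if $\kappa=0$, or if the core has a unit of at least $2q$ or two units of at least $q$. If $\kappa>0$, then $\mu+d>1$. By (4), each core worth at most 1 is then covered. This proves the first two claims.

Let $V=\{y,z\}$ be rich with $y>2q$. Then $z\le q$ and $D(y)=\Delta(y)$. Hence,
$$\mathrm{loss}(V)\le\varphi(y+q)-\kappa-\Delta(y)-(0.11-\theta)(q-z).\tag{6}$$
By Lemma 4(d), $V$ is of kind 1.

Apart from quadruples, we are left with pairs whose larger item is at most $2q$, and triples whose middle item is at most $q$. Let $x$ be the smaller item of the pair, or the largest item of the triple. Then $V\le x+2q$ and
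$$\mathrm{net}(V)\ge T(V)-\theta\max\{x-q,0\}.$$
Also, $V\ge\mu+d$, since $V$ is rich or has a unit below $q$.

If $x\le q$, then $\kappa>0$, and Lemma 4(a) gives $\mathrm{loss}(V)\le\gamma$. Let $q<x\le\frac12$, so that again $\kappa>0$. Then $V$ is rich, or is a triple with two units below $q$. Either way, $V\ge2\mu-\frac12$, using (4) in the latter case. Lemma 4(b) gives $\mathrm{loss}(V)\le\gamma$. Hence, $x$ is big. ⋄

We call a bundle with loss above $\gamma$ *critical* if it is of kind 1, and *irregular* otherwise.

### 8.2 Irregular bundles

We show that there is at most one irregular bundle, and that $P$ can pay for it.

**Lemma 7.** *If some bundle is irregular, then a certificate exists.*

*Proof.* We have $q>0.34$, and so $\mu+d>1$. By (4), a core with a unit below $q$ is worth more than 1. In particular, so is each core with three or more units.

No quadruple is irregular. Indeed, its two largest items together with $r$ would exceed 1, as it is rich or $q>\sigma/3$. A third item could join $R-r$, leaving the fourth spare.

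*Step 1. A regrouping.* Let $V$ be irregular, with $x$ as in Lemma 6. Put $e=\max\{d,V-1\}$ and $\lambda=\mu+e>1$. We find a family of $j$ bundles of $A$, each with a core above 1, and regroup it into:

- a set $x+G$ with $G\ge q$;
- a single item $z\ge e$;
- $j-1$ bundles, each worth at least $\lambda$.

Suppose that $V=\{x,y,z\}$. If $V=R$, take $G=\{r\}$ and $j=1$. Otherwise, use $V$ and $R$, take $G=\{r\}$, and form $R-r+y$.

Suppose that $V=\{v,x\}$. Take the bundle $X$ from Lemma 2(b). It splits into two items $z',z\ge e$ and a remainder $G'\ge\min\{q,H/2\}$. For a triple, $G'$ is the largest item and the bound follows from (4). For a quadruple, $G'\ge2d$. There are three possibilities.

- If $R=V$, then $v=H=2q$. Take $G=G'$ and form $\{v,z'\}$.
- If $R=X$, let $z$ be its smallest item. Take $G=\{r\}$ and form $v+G'$.
- Otherwise, take $G=\{r\}$, and form $v+G'$ and $R-r+z'$.

All bundles formed exceed 1, as $v>0.66$ and $G'>0.34$. In every case, Lemma 1(a) thus gives $x+G\le1$. For a pair, this implies $v\ge e+q$, and so $v+G'\ge\lambda$. The regrouping is complete. We put $a=x+q\le1$.

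*Step 2. Uniqueness.* Choose $V$ to be a triple if possible and, subject to this, to be $R$ if possible. No other irregular bundle $V'$ belongs to the family. This is clear from the choice, except when $V$ is a triple and $V'=R$ is a pair. But then $r$ is big, contrary to $x+r\le1$.

Let $x'$ be the item of $V'$ named in Lemma 6. If $V'$ is rich, then $x'+q\le1$ gives $V'-x'>d+q$. Otherwise, $V'-x'\ge2d$ and $q>\sigma/3$. In both cases, $\{x,x'\}$ and $V'-x'+G$ exceed 1, with $z$ to spare. So $V'$ does not exist.

*Step 3. Small items.* Let $Y$ be $P$ or a bundle of $A$ with small items. It is outside the family. We regroup it with the family, forming $x+G+(Y\setminus Y^\circ)$ and $Y^\circ+z\ge\lambda$. Leximin optimality and Lemma 1(a) give two facts.

- If $Y^\circ<a$, then $Y\ge\lambda$.
- A small item above $1-a$ is the only small item of $Y$.

In particular, $P^\circ\ge a$. Suppose that $P^\circ=\{y,y'\}$. Then $q\le y'\le\frac12$, so both $P-y'+x$ and $G+z+y'$ exceed 1. This would improve $A$. Hence, $P^\circ=\{p\}$, and $a\le p<0.991$ by Lemma 2(a). As $m\le p$, no bundle is critical.

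*Step 4. The excess.* Let $E=\mathrm{loss}(V)-\gamma>0$. We claim that
$$E\le\Delta(a)\qquad\text{and}\qquad E\le\gamma-\varphi^-(\lambda).\tag{7}$$
If $V\ge\tau$, then Lemma 6 gives $\mathrm{loss}(V)\le\varphi(a+q)-\kappa$, and the first inequality follows from Lemma 4(d). If $V<\tau$, then $\kappa>0$, and it follows from Lemma 4(a) and (c).

For the second inequality, we may suppose that $\lambda<\sigma$. If $\mu<2q$, this forces $q>0.488$. Then $E\le\theta(1-2q)<0.003$ by Lemma 4(a), and $\lambda>1.14$, so the claim holds.

If $\mu=2q$, then $\kappa=\varphi^+(3q)$ and $\mathrm{net}(V)\ge-\kappa$. It suffices to show that
$$\varphi(1+e)+\varphi^+(3q)+\varphi(2q+e)\le2\gamma$$
on the polygon $q\ge0.34$, $d\le e\le q$, $2q+e\le\sigma$. The left side is convex. At the vertex $(0.34,d)$, it is $\gamma+\varphi(0.68+d)<2\gamma$. At the other three vertices, it is below $0.0192$, $0.0178$ and $0.013$. This proves (7).

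*Step 5. The certificate.* Raise $D(p)$ to $E$ if it is smaller. Then $\mathrm{loss}(P)+\mathrm{loss}(V)\le2\gamma$, and all other losses are at most $\gamma$. We must recheck the bundle $S$ of $B$ containing $p$. As $E\le\Delta(p)$, Lemma 5 covers $S$ if it has another unit.

Otherwise, repeat Case 1 of Lemma 5 with $\eta=1-a$, using Step 3. The only new situation is a small item $s>\eta$ whose bundle $Y$ in $A$ has $Y^\circ<a$. Then $\lambda\le Y<S$. If $Y\le\sigma$, then $\delta(s)\le-E$ by (7). If $Y>\sigma$, then $\varphi(S)-\delta(s)\ge\gamma\ge E$. ⋄

### 8.3 Critical bundles

The last case contains the tight problems. Here, we perturb the discounts slightly.

**Lemma 8.** *If some bundle is critical and none is irregular, then a certificate exists.*

*Proof.* We have $0.40<q<0.42$, $0.033<\theta<0.074$ and $m>0.991$. Put
$$\varepsilon=\min\{0.00021,\,L(2m-2q)\}>0,\qquad c=q-0.012.$$
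By (6) and Lemma 4(d), each rich pair $\{y,z\}$ with $y>2q$ has loss at most $\gamma+\varepsilon$. Its loss is at most $\gamma-\varepsilon$ if $z<c$. So each critical pair has $z\ge c$. Non-domination then gives
$$X-g>0.991\quad\text{for each bundle }X\text{ of }A\text{ and each }g\in X\text{ with }g<c.\tag{8}$$
By Lemma 2(a) and (4), $P$ has exactly two units, and the smaller lies in $[q,\frac12]$. No bundle dominates $P$. Hence:

($\star\star$) No bundle of $A$ splits into a part above $0.5$ and a part above $0.6$.

Define $y_1\le m-q$ by $L(2y_1)=\varepsilon$, and let
$$b(g)=\begin{cases}\min\{\varepsilon,\ \omega(g-q)\}&q\le g\le0.505,\\ \max\{0,\ \varepsilon-\omega\max\{y_1-g,0\}\}&0.505<g\le0.605,\\0&\text{otherwise.}\end{cases}$$
We note that $b=\varepsilon$ on $[0.44,0.505]$. We add $3\varepsilon$ to $k$, and add the following amounts to the discounts.

| item $g$ | $g\le0.28$ | $0.28<g<c$ | $c\le g<0.9$ | $g\ge0.9$ |
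|---|---|---|---|---|
| added amount | $0$ | $-\varepsilon$ | $\varepsilon+b(g)$ | $3\varepsilon$ |

The *gain* of a bundle is the resulting change in its net discount. Below, $\delta$, net and loss refer to the old values.

**Bundles $X$ of $A$.** Suppose that $X$ has an item $p\ge0.9$. A critical pair gains at least $\varepsilon$, as required. The gain is negative only if $X=\{p,g\}$ with $0.28<g<c$, and then it is $-\varepsilon$. Such a pair has loss at most $\gamma-\varepsilon$. We saw this above if it is rich. Otherwise, $D(p)\ge\varphi(1.009)>\varepsilon$ by (8).

Now let all items of $X$ be below $0.9$, so that $\mathrm{loss}(X)\le\gamma$. Suppose that $X$ has an item $g\in(0.28,c)$. By (8), $X>1.271$, and all its items exceed $0.271$. By ($\star\star$), $X-g$ consists of two items in $(0.49,0.5]$. So the gain is 0.

Otherwise, all units of $X$ are at least $c$. With three units, the gain is non-negative. With two units $y\ge z$, it is $b(y)+b(z)-\varepsilon$. There are three ranges.

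- Let $y+z\le1.005$. By (4), $q\le z\le0.505$ and $m-z\le y\le0.605$. If $y\le0.505$, then $b(y)=\varepsilon$. Otherwise, $y_1-y\le z-q$ gives $b(y)+b(z)\ge\varepsilon$.
- Let $1.005<y+z\le1.315$. By (4), $\mathrm{net}(X)\ge0$. So $\mathrm{loss}(X)\le\varphi(X)\le\gamma-\varepsilon$.
- Let $y+z>1.315$. By ($\star\star$), $z\le0.5$. If $z\ge0.44$, then $b(z)=\varepsilon$. Otherwise, $2q<y<0.9$, so $X$ is not rich. Its net discount is at least $f(c)\ge\varphi(1.188)-0.00006>\varepsilon$.

Hence, all new losses are at most $\gamma$.

**Bundles $S$ of $B$.** We show that the gain is at most the slack $\varphi(S)-\mathrm{net}(S)$. The gain is non-positive unless $S$ has two or three items of at least $c$.

With three such items, $S$ is a triple. Its gain is $\sum b(g)\le\omega\sum\max\{g-q,0\}$. Its net discount is $T(\sum\min\{g,q\})$, so its slack is at least $\theta\sum\max\{g-q,0\}$. This suffices, as $\theta>\omega$.

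Suppose that there are two such items $g\ge g'$. If $g\ge0.9$, then $S$ is a pair and gains at most $3\varepsilon$. For $c\le g'\le q$, the function (5) exceeds $\varphi(1.388)-\gamma-\varphi(1.26)>0.004$ at $g=1$. By concavity, it exceeds $0.001>3\varepsilon$ for $g\ge0.9$. The argument for $g'>q$ in Lemma 5 preserves this slack.

Finally, let $g<0.9$. The gain is at most $b(g)+b(g')-\varepsilon\le\varepsilon$. It is positive only if $b(g),b(g')>0$ and all other items are at most $0.28$. In this case, $\delta(g)+\delta(g')\le k$.

- Suppose that $S$ has another item $s$. If $s\le0.02$, then $S\le1.02$, and so $\varphi(S)>\varepsilon$. Otherwise, $s$ is the only small item of a bundle of $A$ worth between $1.011$ and $1.28$. So $\delta(s)<-\varepsilon$.
- Suppose that $S$ is a pair. If $g'\le0.505$, then $S\le1.11$, and so $\varphi(S)>\varepsilon$. Otherwise, the gain is at most $\varepsilon-\omega(2y_1-S)=L(S)\le\varphi(S)$. ⋄

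*Proof of Theorem 2.* If no bundle is rich, zero discounts form a certificate. Otherwise, either Lemma 3 applies or the assumption of Section 8 holds. In the latter case, suppose first that no bundle is critical or irregular. Lemmas 5 and 6 then give a certificate. In the remaining cases, Lemma 7 or Lemma 8 gives one. So the smallest counterexample does not exist. ⋄

Each leximin allocation is MEW. The two theorems therefore also determine the cost of egalitarian optimality, however we break ties.

**Corollary 1.** *Over all problems with goods, identical additive utilities and positive maximal Nash welfare, the supremum of $\sqrt[n]{\mathrm{NW}(A^{\mathrm{MNW}})/\mathrm{NW}(A)}$ is $\rho$. This holds both when $A$ is leximin and when $A$ is an MEW allocation of largest Nash welfare.*

## 9 Future work

With two agents, the leximin solution is MNW. With $n$ divisible by 3, its exact factor is $\rho$. For other fixed $n\ge4$, we only know that the factor lies between $\rho^{3\lfloor n/3\rfloor/n}$ and $\rho$.

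Another direction concerns pure bads and the disutility Nash welfare. Negating all utilities preserves EFX, which is how [1] transfers the factor 1.061 to bads. However, it does not preserve the leximin solution, so Theorem 2 does not transfer in this way.

## 10 Conclusion

We studied how much Nash welfare the leximin solution can lose with goods and identical additive utilities. We improved the known factor from 1.061 to $(18-12\sqrt2)^{1/3}$. We also showed that no rule maximizing the egalitarian welfare can guarantee a smaller factor, even with three agents and six goods.
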